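\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Seq}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{theo}{Theorem}
\newtheorem{defin}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title{A short proof that the NPA hierarchy\\
converges to the set of quantum correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navascu\'es, Pironio, and Ac\'in proved that correlations passing
every test of their semidefinite hierarchy can be produced by
commuting projective measurements on a quantum state. We give a
simpler proof of this theorem. Gram--Schmidt orthogonalization turns
each certificate into a family of block tridiagonal matrices. One
application of Parseval's identity shows that their first columns
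obey all the relations required of measurement operators, and an
entrywise limit of these matrices is the desired quantum model. The
Hilbert space and the state are fixed in advance. The proof needs no
bound on the moments, no infinite moment matrix, and no
reconstruction of a Hilbert space from such a matrix.
\end{abstract}

\section{Introduction}

Two separated observers, Alice and Bob, measure a shared system and
record the joint probabilities $P(a,b)$ of their outcomes. A basic
question in quantum information is which tables of probabilities
quantum theory allows when the dimension of the system is left free.
Navascu\'es, Pironio, and Ac\'in (NPA) approached it through a
hierarchy of necessary conditions, the $n$th of which asks for a
positive semidefinite matrix $\Gamma^n$ called a certificate
\cite{npa07}. The main theorem of \cite{npa08}, Theorem~8 there,
states that these conditions are jointly sufficient: if $P$ has
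certificates of all orders, then it arises from commuting
measurements.

The original proof has four steps. It bounds the entries of the
certificates by induction on the length of their indices, extracts
an infinite limiting certificate $\Gamma^\infty$, builds a Hilbert
space in which $\Gamma^\infty$ is a Gram matrix, and finally
constructs projectors on that space and checks their relations.
Later direct proofs keep this plan and vary its parts. The limit may
be taken by a diagonal argument instead of the Banach--Alaoglu
theorem \cite[Lemma~3.7]{psstw}, and the space may be obtained by the
Gelfand--Naimark--Segal (GNS) construction \cite{pna,psstw} or as an
inductive limit \cite{russell}; see \cite{watrous} for an exposition.
A dual proof \cite{dltw} rests on the Positivstellensatz of Helton
and McCullough \cite{hm}, which is itself proved by separation and a
GNS construction.

Here we take the limit of the \emph{measurement operators} rather
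than of the certificates. In an arbitrary basis this fails, because
entrywise limits of infinite matrices do not respect products. In a
basis of orthogonal polynomials, however, the operators are block
tridiagonal. Every entry of a product is then a sum over a fixed
finite set, and all the relations survive the limit.

The tools are old. Tridiagonal, or Jacobi, matrices are classical in
the theory of orthogonal polynomials, and so is the passage to
entrywise limits in their products (see for instance
\cite{vanassche}). Constantinescu and Banks \cite{const,banks}
studied their non-commutative version, starting from the GNS space of
a strictly positive functional defined in all degrees. The closest
work on the hierarchy is that of Coudron and Vidick
\cite[Propositions~17 and~18]{cv}. They observed that the projectors
attached in \cite{npa08} to a finite certificate raise degrees by at
most one and commute below the top degree, and they used this to
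construct approximately commuting measurements. What we add is that
the Jacobi matrices of the finite, possibly singular, certificates
prove the completeness theorem directly. We have not found this
argument in the literature. It uses no result from the papers just
cited.

Section~\ref{definitions} fixes the notation. The proof consists of
Proposition~\ref{jacobi} in Section~\ref{basicidea} and
Theorem~\ref{main} in Section~\ref{suff}. Section~\ref{applications}
treats Bell inequalities, and Section~\ref{discussion} compares the
argument with earlier ones.

\section{Definitions}\label{definitions}

\subsection{Measurement scenario}

The setting is that of \cite{npa08}. Alice and Bob have finite,
disjoint sets of outputs $A$ and $B$, each partitioned into inputs.
Deleting one output from every input leaves reduced sets $\tilde A$
and $\tilde B$, whose elements we call \emph{letters}. Throughout,
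$a\in\tilde A$ and $b\in\tilde B$, while $e$ and $f$ are letters of
either party. We write $e\sim f$ if $e$ and $f$ belong to the same
input. A \emph{behavior} $P$ is specified by the numbers $P(a)$,
$P(b)$, and $P(a,b)$. Normalization and no-signalling determine the
probabilities that involve deleted outputs.

\subsection{Quantum behaviors}

\begin{defin}\label{defq}
A behavior $P$ belongs to the quantum set $Q$ if there are a unit
vector $\ket{\psi}$ and bounded hermitian operators $E_e$ on a
Hilbert space such that
\begin{equation}\label{rel}
E_eE_f=\delta_{ef}E_e\quad(e\sim f),\qquad E_aE_b=E_bE_a,
\end{equation}
and
\begin{equation}\label{born}
P(a)=\bra{\psi}E_a\ket{\psi},\qquad P(b)=\bra{\psi}E_b\ket{\psi},
\qquad P(a,b)=\bra{\psi}E_aE_b\ket{\psi}.
\end{equation}
\end{defin}

This is Definition~2 of \cite{npa08}. To obtain complete
measurements, assign to each deleted output the identity minus the
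other projectors of its input.

\subsection{Sequences and certificates}

Consider strings of letters, together with an absorbing symbol $0$,
modulo the rules
\begin{equation}\label{rules}
ef=\delta_{ef}\,e\quad(e\sim f),\qquad ab=ba .
\end{equation}
A \emph{sequence} is a class of strings different from $0$. Its
length $|s|$ is that of its shortest representative, $s^\dagger$ is
its reversal, and $1$ is the empty sequence. Let $\Seq$ be the
countable set of all sequences and $\Seq_n$ the finite set of those
of length at most $n$.

\begin{defin}\label{defcert}
A certificate of order $n\geq1$ for $P$ is a real symmetric positive
semidefinite matrix $\Gamma^n$, indexed by $\Seq_n$, such that
$\Gamma^n_{s,t}$ depends only on $s^\dagger t$ and vanishes when
$s^\dagger t=0$, and such that
\begin{equation}\label{certprob}
\Gamma^n_{1,1}=1,\qquad \Gamma^n_{1,a}=P(a),\qquad
\Gamma^n_{1,b}=P(b),\qquad \Gamma^n_{a,b}=P(a,b).
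\end{equation}
The behaviors that have such a certificate form the set $Q^n$.
\end{defin}

Taking submatrices gives $Q^{n+1}\subseteq Q^n$. Also $Q\subseteq
Q^n$: if $E_s$ denotes the product of operators spelled by $s$ in a
quantum model, the real part of the Gram matrix of the vectors
$E_s\ket{\psi}$ is a certificate.

\section{Basic idea of the method}\label{basicidea}

Call a matrix $M$ indexed by $\Seq$ \emph{block tridiagonal} if
$M(s,t)=0$ whenever $|s|$ and $|t|$ differ by more than one. The
product of two such matrices is given by the finite sums
\begin{equation}\label{finite}
(MM')(s,t)=\sum_{|u|\leq|t|+1}M(s,u)\,M'(u,t).
\end{equation}
The next proposition says that a certificate supplies the first
columns of a quantum model of this shape.

\begin{prop}\label{jacobi}
Let $P\in Q^n$ with $n\geq2$. Then there are real symmetric block
tridiagonal matrices $M_e$ that satisfy the relations \eqref{rel} in
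every column $t$ with $|t|\leq n-2$, and for which
\begin{equation}\label{corner}
M_a(1,1)=P(a),\qquad M_b(1,1)=P(b),\qquad (M_aM_b)(1,1)=P(a,b).
\end{equation}
\end{prop}

\begin{proof}
Let $V_k$ be the real vector space with basis $\Seq_k$, the symbol
$0$ standing for the zero vector. Left multiplication by a letter
maps $V_k$ linearly into $V_{k+1}$. A certificate defines a positive
semidefinite form on $V_n$ through $\ip{s}{t}=\Gamma^n_{s,t}$, and
since $(es)^\dagger t=s^\dagger(et)$,
\begin{equation}\label{sym}
\ip{ex}{y}=\ip{x}{ey}\qquad(x,y\in V_{n-1}).
\end{equation}

List $\Seq_{n-1}$ by nondecreasing length and apply the Gram--Schmidt
procedure: let $p_s$ be the residual $s-\sum_{u\text{ before
}s}\ip{p_u}{s}\,p_u$ divided by its norm, or $p_s=0$ if that norm is
zero. Nothing is lost in the second case, since by Cauchy--Schwarz a
vector of norm zero is orthogonal to all of $V_n$. Thus $p_1=1$, each
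$p_s$ lies in $V_{|s|}$ and is orthogonal to all shorter sequences,
and Parseval's identity holds:
\begin{equation}\label{parseval}
\ip{x}{y}=\sum_u\ip{x}{p_u}\ip{p_u}{y}\qquad
(x\in V_n,\ y\in V_{n-1}).
\end{equation}

Put $p_s=0$ for $|s|\geq n$ and define
\begin{equation}\label{defM}
M_e(s,t)=\ip{p_s}{e\,p_t}\qquad(s,t\in\Seq).
\end{equation}
This matrix is symmetric by \eqref{sym}. It is block tridiagonal
because $ep_t\in V_{|t|+1}$ is orthogonal to $p_s$ when $|s|>|t|+1$.
If $|t|\leq n-2$, then $fp_t\in V_{n-1}$, so \eqref{sym} and
\eqref{parseval} give
\begin{equation}\label{key}
(M_eM_f)(s,t)=\sum_u\ip{ep_s}{p_u}\ip{p_u}{fp_t}
=\ip{ep_s}{fp_t}=\ip{p_s}{ef\,p_t}.
\end{equation}
Applying the rules \eqref{rules} to $ef$ on the right yields
\eqref{rel} in column $t$. Setting $s=t=1$ in \eqref{defM} and
\eqref{key} yields \eqref{corner}.
\end{proof}

\subsubsection*{Example 1}
Give each party one binary input, and let $P(a)=P(b)=P(a,b)=1/2$.
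Then $\Seq=\{1,a,b,ab\}$, and every entry of $\Gamma^n$ other than
$\Gamma^n_{1,1}$ equals $1/2$. For $n\geq3$ we find $p_1=1$ and
$p_a=2a-1$. The next two residuals, $b-a$ and $ab-a$, have norm zero,
so $p_b=p_{ab}=0$. By \eqref{defM}, both $M_a$ and $M_b$ are the
projector onto $(\ket{1}+\ket{a})/\sqrt2$, where $\ket{s}$ is the
coordinate vector of $s$. They reproduce $P$ in the state $\ket{1}$.

\subsubsection*{Example 2}
To see why the shape of the matrices matters, take the projectors
onto $(\ket{1}+\ket{n})/\sqrt2$ in $\ell^2(\mathbb{N})$. As
$n\to\infty$ they converge entrywise to $\frac12\ket{1}\bra{1}$,
which is not a projector, because part of the first column escapes to
infinity. A column of a block tridiagonal matrix is confined to a
fixed finite set, so this cannot happen.

\section{Sufficiency of the hierarchy}\label{suff}

\begin{theo}[{\cite[Theorem~8]{npa08}}]\label{main}
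If a behavior $P$ has a certificate of every order $n\geq1$, then
$P\in Q$.
\end{theo}

\begin{proof}
For $n\geq2$ let $M^n_e$ be the matrices of
Proposition~\ref{jacobi}. If $|t|\leq n-2$, the $(t,t)$ entry of the
relation $(M^n_e)^2=M^n_e$ reads
\begin{equation}\label{bound}
\sum_s M^n_e(s,t)^2=M^n_e(t,t).
\end{equation}
The sum contains the term $M^n_e(t,t)^2$, so $M^n_e(t,t)\leq1$, and
hence all entries of column $t$ lie in $[-1,1]$. There are countably
many triples $(e,s,t)$, so a diagonal argument gives a subsequence of
orders $n$ along which every $M^n_e(s,t)$ converges to a limit
$E_e(s,t)$. The matrices $E_e$ are symmetric and block tridiagonal.
Since the range of the finite sum \eqref{finite} does not depend on
$n$, they satisfy \eqref{corner}, and they satisfy \eqref{rel} in
every column.

Let these matrices act on the finitely supported vectors $c$ of the
complex space $\ell^2(\Seq)$. As $E_e$ is symmetric and idempotent,
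$\|c\|^2=\|E_ec\|^2+\|c-E_ec\|^2$. The $E_e$ therefore extend by
continuity to bounded hermitian operators satisfying \eqref{rel}.
For $\ket{\psi}=\ket{1}$, Eq.~\eqref{corner} is \eqref{born}.
\end{proof}

\begin{cor}\label{compact}
If $P_n\in Q^n$ for every $n$, then a subsequence of $(P_n)$
converges to a point of $Q$. In particular, $Q$ is compact.
\end{cor}

\begin{proof}
In the preceding proof, obtain $M^n_e$ from a certificate for $P_n$.
The construction of the $E_e$ is unchanged. By \eqref{corner}, $P_n$
converges along the chosen subsequence to the behavior that they
define. The last claim follows because $Q\subseteq Q^n$ for all $n$.
\end{proof}

\section{Application to Bell inequalities}\label{applications}

Let $I$ be a Bell expression, that is, an affine function of the
behavior. Write $I_n$ for its supremum over $Q^n$ and $I_Q$ for its
maximum over $Q$. The bounds $I_n$ are nonincreasing and at least
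$I_Q$. Suppose they all exceeded some $\lambda>I_Q$, and choose
$P_n\in Q^n$ with $I(P_n)>\lambda$. Corollary~\ref{compact} would
then give $P\in Q$ with $I(P)\geq\lambda$, which is impossible. We
thus recover the convergence $I_n\to I_Q$ established in
\cite{npa08,dltw}.

\section{Discussion and open questions}\label{discussion}

Theorem~\ref{main} has the same hypothesis and conclusion as the
theorem of \cite{npa08}. The certificates may be singular, those of
different orders need not be related, and the resulting measurements
are projective, commute exactly, and reproduce $P$ exactly.

\subsection{Comparison with earlier proofs}

Consider again the four steps listed in the Introduction.
\begin{itemize}
\item The inductive bound on the moments
(\cite[Appendix~B]{npa08}, \cite[Lemmas~2 and~3]{pna},
\cite[Lemma~3.6]{psstw}) is not used. The bound needed for
compactness is \eqref{bound}, a single entry of a relation that has
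already been proved.
\item The extraction of a subsequence remains. Only linear and
quadratic equations are carried to the limit, and no positivity
condition.
\item No Hilbert space is reconstructed. There is no infinite Gram
decomposition, quotient, completion, or inductive limit: the space is
$\ell^2(\Seq)$ and the state is $\ket{1}$, whatever $P$ may be.
\item The operators are given by their entries \eqref{defM}, so there
is no need to show that an action is well defined or to compute a
projection onto a span. Idempotence, orthogonality, and commutation
are all read off from \eqref{key}.
\end{itemize}
The price is a finite Gram--Schmidt orthogonalization, which amounts
to writing a truncated GNS construction in coordinates. The proof in
\cite{npa08} already contains such an orthogonalization, in the form
of successive Cholesky decompositions of $\Gamma^\infty$. Infinite
dimension itself cannot be avoided, since some behaviors in $Q$ are
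not even limits of finite-dimensional ones \cite{mipre}.

\subsection{More than two parties}

Replacing $fp_t$ in \eqref{key} by an arbitrary $y\in V_{n-1}$ shows
that $M_e$ maps the coordinates $\ip{p_u}{y}$ of $y$ to those of
$ey$. Starting from $y=1$, we get
\[
(M_{e_1}\cdots M_{e_k})(1,1)=\ip{1}{e_1\cdots e_k}\qquad(k\leq n).
\]
The left side is again a finite sum whose range does not depend on
$n$. With this identity in place of \eqref{corner}, the proof covers
any finite number of parties.

\subsection{Numerical extraction of measurements}

Formula \eqref{defM} can be evaluated on the output of a semidefinite
program, but it is discontinuous in $\Gamma^n$ where a residual has
norm zero. This does not affect the proof, which never takes a limit
of the $p_s$. We leave open whether a regularized version gives a
numerically stable way to extract measurements from nearly singular
certificates.

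\end{document}
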